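\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{aspt}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Ghat}{\hat{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Communication Cost of Inlier Recovery\\ from Gram-Matrix Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two point sets that agree up to an unknown rotation on a hidden set of inliers can be matched by comparing their Gram matrices. We ask how many bits this comparison requires when the point sets are stored in different places. We work in a Gaussian model with $n$ pairs of points in dimension $d\gtrsim\log n$, of which $k$ are inliers with a fixed correlation $\rho\in(0,1]$, where $\log n\lesssim k\le n^{1-\epsilon}$. For points normalized to unit length, the optimal length of a single message is of order $n(1+\min\{n,d\}/k)\log n$. When $d\gtrsim n$, the optimal interactive cost is $n+n^2/k^2$ up to logarithmic factors, and two messages attain it. In that regime, about $\sqrt n$ inliers are therefore necessary for every method that exchanges polylogarithmically many bits per point, even without noise and with unlimited computation. If the norms of the points are kept and $\rho<1$, the one-message cost keeps its order, while the interactive cost for $d\gtrsim n$ becomes $n+n^2/k^{2+2\rho^2}$ up to logarithmic factors. The lower bounds rest on an entropy inequality for random principal submatrices of a Gram matrix. The upper bounds combine sign sketches with an exhaustive search.
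\end{abstract}

\section{Introduction}

In robust registration, one is given $n$ pairs of points and has to find the $k$ pairs that are related by a common rotation. Wu, Khoo and Wang \cite{WKW} proposed to do so without estimating the rotation. They normalize the points, form the Gram matrix of each point set, and look for the inliers in the Hadamard product of the two matrices. For Gaussian data in dimension $d\asymp n$, they prove that row sums of the product of the Gram matrices recover the inliers once $k\gtrsim\sqrt{n\log n}$, a scale familiar from the planted clique problem \cite{AKS}. They also observe that splitting the sample, which discards most Gram entries, did not affect the accuracy in their experiments.

Each Gram matrix in this approach is computed from one point set alone, and the two meet only in the final comparison. Suppose that the point sets belong to two parties, for instance two sensors with no common reference frame. \emph{How much must they tell each other in order to find the inliers?} To our knowledge, this question has not been studied.

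The closest results concern graphs with independent edges. R\'acz and Schiffer \cite{RS} showed that finding a planted clique takes about $n+n^2/k^2$ edge queries. Rashtchian, Woodruff, Ye and Zhu \cite[Theorem 3.4]{RWYZ} proved that two parties need $\Omega(n^2/k^2)$ bits to detect a clique of size $k=o(\sqrt n)$ planted in the XOR of their graphs. Their reduction fills edge-disjoint cliques independently. It is not available for Gram matrices, whose entries are close to independent in total variation only when $d\gg n^3$ \cite{BDER}. Communication bounds are also known for estimating and testing correlations \cite{DS,HLPS,ST}, where the goal is to learn about a population and not to locate a few correlated samples.

Our contributions are three-fold. They hold in the Gaussian model of Section~\ref{sec:model}, with a fixed inlier correlation $\rho$, with $d\gtrsim\log n$, and with $\log n\lesssim k\le n^{1-\epsilon}$.
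\begin{itemize}
\item For normalized points and a single message, the optimal number of bits per point is of order
\[
\Big(1+\frac{\min\{n,d\}}{k}\Big)\log n .
\]
The cost is thus governed by the rank of the Gram matrix divided by the number of inliers. The lower bound comes from an analogue of Shearer's entropy inequality \cite{CGFS} for Gram matrices, which does not require the entries to be nearly independent.
\item For normalized points and $d\gtrsim n$, the optimal total cost with any number of messages is $n+n^2/k^2$, up to a factor $\log^2n$. This gives the $\sqrt n$ scale of \cite{WKW} a meaning that needs no hardness conjecture: below it, near-linear communication is impossible. At $k=\sqrt n$, one message costs order $n^{3/2}\log n$ bits, while two messages cost $O(n\log^2n)$.
\item Normalization has a polynomial price. If $\rho<1$ and the parties keep the norms of their points, the one-message cost has the same order as before. For $d\gtrsim n$, however, the interactive cost falls to $n+n^2/k^{2+2\rho^2}$, up to a factor $\log^6n$. The threshold for near-linear communication moves from $n^{1/2}$ to $n^{1/(2+2\rho^2)}$.
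\end{itemize}
These results count bits only, and our decoders do not run in polynomial time. For $d\ll n$, our interactive bounds do not match in all cases; see Remark~\ref{rem:gap}.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:oneway} and~\ref{sec:inter} treat one-way and interactive matching, each with an algorithm followed by its analysis. Section~\ref{sec:norms} treats the norms, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}
For a matrix $M$, we write $M_S$ for the submatrix of columns indexed by $S$, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. We set $[n]=\{1,\dots,n\}$ and $D=\min\{n,d\}$. The uniform law on the sphere $S^{d-1}$ is $\sigma$, and $\mu=\sigma^{\otimes n}$. Relative entropy $\KL$ and mutual information $I$ use natural logarithms, and $\TV$ is the total variation distance. The symbol $\E_G$ denotes the average over all $k$-subsets $G$ of $[n]$. Unless stated otherwise, the constants $c,C>0$ depend only on the fixed parameters $\rho$, $\epsilon$ and $\gamma$.

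\section{Model Setting}\label{sec:model}

We use the model of \cite{WKW}, and allow Gaussian noise on the inliers as in the literature on Procrustes matching \cite{NSX}. The case $\rho=1$ is noiseless.

\begin{aspt}\label{aspt:model}
The inlier set $G$ is a uniform $k$-subset of $[n]$, and $B=[n]\setminus G$. The matrix $R$ is Haar distributed on the orthogonal group, and $X_i,Z_i\sim\mathcal N(0,I_d)$. All of these are independent, and
\[
Y_i=\begin{cases}R\big(\rho X_i+\sqrt{1-\rho^2}\,Z_i\big),& i\in G,\\ RZ_i,& i\in B.\end{cases}
\]
\end{aspt}

\begin{aspt}\label{aspt:range}
The parameters $\rho\in(0,1]$ and $\epsilon\in(0,1)$ are fixed, $n$ is sufficiently large, and
\[
C_\rho\log n\le k\le n^{1-\epsilon},\qquad d\ge C_\rho\log n,
\]
where $C_\rho\ge40$ is a sufficiently large constant depending only on $\rho$.
\end{aspt}

Let $x_i=X_i/\|X_i\|$ and $y_i=Y_i/\|Y_i\|$. Until Section~\ref{sec:norms}, Alice holds $x=(x_1,\dots,x_n)$ and Bob holds $y=(y_1,\dots,y_n)$. This mirrors the normalization step in the algorithms of \cite{WKW}. We omit their centering step, since the population mean is zero.

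\begin{defn}
In a \emph{protocol}, Alice and Bob know $(n,d,k,\rho)$, share randomness independent of the data, and exchange bits. One of them then outputs a $k$-set $\Ghat$. The \emph{cost} is the largest possible number of bits exchanged. A protocol is \emph{one-way} if Alice sends a single message and Bob outputs. It achieves \emph{exact recovery} if $\bbP(\Ghat=G)\ge1-1/n$, and \emph{partial recovery} if $\bbP(|\Ghat\cap G|\ge k/2)\ge1/2$.
\end{defn}

All our upper bounds achieve exact recovery, and all our lower bounds apply to partial recovery. A shared random permutation and rotation turn any fixed $(G,R)$ into a random one, so the results also hold in the minimax sense.

The lower bounds use one structural property of the model. For $S\subset[n]$, let $A_S(x)=x_S^\top x_S$. If $x$ has law $\nu$, let $\nu_S$ be the law of $A_S(x)$.

\begin{defn}
A family $(\bbP^G)$ of laws of $(x,y)$, indexed by the $k$-subsets of $[n]$, is a \emph{Gram coupling} if each $\bbP^G$ can be sampled as follows. First draw $(A,A')$ from some coupling of $\mu_G$ with itself. Then draw $x\sim\mu(\cdot\mid A_G=A)$ and $y\sim\mu(\cdot\mid A_G=A')$ independently.
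\end{defn}

Under Assumption~\ref{aspt:model}, the laws of $(x,y)$ given $G$ form a Gram coupling, and this remains true if we also condition on all the norms $\|X_i\|,\|Y_i\|$. Indeed, under either conditioning the pairs $(x_i,R^\top y_i)$ are independent of each other and of $R$. Each pair is invariant under a simultaneous rotation, and an outlier pair consists of two independent uniform vectors. Hence $x$ and $y$ both have law $\mu$. Since $R$ is Haar distributed, the law of $(x_G,y_G)$ is unchanged when $x_G$ and $y_G$ are multiplied by two independent Haar matrices. Such a multiplication resamples each configuration given its Gram matrix.

\section{One-Way Matching}\label{sec:oneway}

\subsection{Matching Algorithm with Sign Sketches}

Alice chooses a matrix $U\in\reals^{d\times b}$ with orthonormal columns and describes each point by $b$ signs, as in \cite{Charikar}:
\[
w_i=\sign(U^\top x_i)\in\{-1,1\}^b .
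\]
If Bob knew $R$, he could test whether $y_i$ is correlated with $RUw_i$. He does not need all of $RU$, however, only a matrix $M\in\reals^{d\times b}$ that is slightly correlated with it. For $M\ne0$, define the score
\begin{equation}\label{eq:score}
F_M(i)=\frac{\sqrt d\;y_i^\top Mw_i}{s(M)},\qquad s(M)=C_1\big(\|M\|_F\sqrt{\log n}+\|M\|\log n\big),
\end{equation}
where $C_1\ge1$ is the absolute constant of Lemma~\ref{lem:score}.

Bob builds a candidate $M(S)$ from each \emph{seed} $S$, which is a guess of $\ell$ inliers. We divide $[n]$ into three fixed parts $N_1,N_2,N_3$ of nearly equal size. Seeds are taken from $N_1$, checked on a validation set $V\subset N_2$, and used to classify $N_3$. Let $K$ be a large constant depending on $\rho$; the constant $C_\rho$ is chosen after $K$. We use two constructions.

\begin{itemize}
\item \emph{Coordinate sketch.} Let $\ell=\lfloor\min\{k/12,d\}\rfloor$ and $b=\lceil K(d/\ell)\log n\rceil\le d$. Take $U=(e_1,\dots,e_b)$ and $V=N_2$. A seed is an $\ell$-subset $S\subset N_1$, and $M(S)=\sum_{j\in S}y_jw_j^\top$. The score is then proportional to $\sum_{j\in S}(w_i^\top w_j)(y_i^\top y_j)$. This is a partial row sum of the overlap matrix of \cite{WKW}, with Alice's points replaced by their sketches.
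\item \emph{Pilot sketch.} Let $\ell=\lceil K\log n\rceil$ and $m=\lceil4\ell n/k\rceil\le n/4$, and suppose $m\le d/2$. Let the pilot set $J$ consist of the first $m$ indices of $N_1$, and let $V$ consist of the first $m$ indices of $N_2$. The columns $(u_j)_{j\in J}$ of $U$ are obtained from $(x_j)_{j\in J}$ by Gram--Schmidt, so $b=m$. A seed is an $\ell$-subset $S\subset J$, and $M(S)=\sum_{j\in S}y_je_j^\top$, with $e_j$ the standard basis of $\reals^J$.
\end{itemize}

The procedure is given in Algorithm~\ref{alg:one}. In all our algorithms, an arbitrary $k$-set is returned if a step fails or the output has the wrong size.

\begin{algorithm}[htb]
\caption{One-Way Matching.}\label{alg:one}
\begin{algorithmic}[1]
\Require Alice holds $x$; Bob holds $y$.
\For{each cyclic ordering $(N_1,N_2,N_3)$ of the three parts, in parallel,}
\State Use the coordinate sketch if $d\le n$, and the pilot sketch otherwise.
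\State Alice sends $w_1,\dots,w_n$.
\State Bob selects the first seed $S$ such that $F_{M(S)}(i)\ge20$ for at least $\ell$ indices $i\in V$.
\State Bob places $i\in N_3$ in $\Ghat$ if $F_{M(S)}(i)>3$.
\EndFor
\State \Return $\Ghat$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency and Optimality Results of One-Way Matching}

\begin{theorem}\label{theo:one}
Suppose Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold. Then Algorithm~\ref{alg:one} achieves exact recovery with cost at most $Cn(1+D/k)\log n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For the converse, we bound how much a message can reveal about $A_G(x)$ when its sender does not know $G$. If the Gram entries were independent, Shearer's inequality would limit this to a fraction $(k/n)^2$ of the message. The next theorem gives the fraction $Ck^2/(nD)$ for Gram matrices. Let $P_S(x)$ be the orthogonal projection onto the span of $(x_i)_{i\in S}$, and define
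\begin{equation}\label{eq:eta}
\theta=\min\Big\{1,\frac{100k}{D}\Big\},\qquad \eta=\frac{2k\theta}{n},\qquad \mathcal T=\big\{x:\ \|\E_GP_G(x)\|\le\theta\big\}.
\end{equation}

\begin{theorem}\label{theo:entropy}
Let $n$ be sufficiently large, $1\le k\le n$ and $d\ge40\log n$. Then $\mu(\mathcal T)\ge1-1/n$, and every probability measure $\nu$ with $\nu(\mathcal T)=1$ satisfies
\[
\E_G\KL(\nu_G\,\|\,\mu_G)\le\eta\,\KL(\nu\,\|\,\mu).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof exposes the Gram matrix one row at a time, as Bubeck and Ganguly \cite{BG} did for Wishart matrices. A point belongs to $G$ with probability $k/n$. If it does, its row shows only its projection onto the span of the earlier inliers. By the spherical Brascamp--Lieb inequality \cite{CLL,BCM}, this projection retains on average at most a fraction $2\theta$ of the relative entropy. Bounds of Brascamp--Lieb type have been used for a different distributed testing problem in \cite{SVZ}.

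\begin{corollary}\label{cor:one}
Suppose Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold. Every one-way protocol that achieves partial recovery has cost at least $cn(1+D/k)\log n$.
\end{corollary}

\begin{proof}
Let $L$ be the cost. Fix the shared randomness so that the success probability is at least $1/2$. Let $\Pi$ be Alice's message, replaced by an extra symbol $\perp$ when $x\notin\mathcal T$. Bob still succeeds with probability at least $1/3$.

Let $p_\pi=\bbP(\Pi=\pi)$ and $\nu^\pi=\mu(\cdot\mid\Pi=\pi)$, so that $\KL(\nu^\pi\|\mu)=\log(1/p_\pi)$. Each of $\Pi$ and $y$ is independent of $G$, which gives $I(G;\Pi,y)\le I(\Pi;y\mid G)$. By the Gram coupling property, $\Pi\to A_G(x)\to y$ is a Markov chain given $G$. Hence
\begin{equation}\label{eq:info}
I(G;\Pi,y)\le I(\Pi;A_G(x)\mid G)=\sum_\pi p_\pi\,\E_G\KL(\nu^\pi_G\|\mu_G)\le\eta(L+1)+1 .
\end{equation}
In the last step we used Theorem~\ref{theo:entropy} for $\pi\ne\perp$, the bound $L+1$ on the entropy of $\Pi$, and $p_\perp\log(1/p_\perp)\le1$.

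A fixed $k$-set meets $G$ in at least $k/2$ points with probability at most $2^k(k/n)^{k/2}$. Applying the data processing inequality to the success event, we obtain
\begin{equation}\label{eq:fano}
I(G;\Pi,y)\ge\frac13\cdot\frac k2\log\frac n{4k}-\log2\ge\frac{\epsilon}{10}\,k\log n .
\end{equation}
The claim follows from \eqref{eq:info}, \eqref{eq:fano} and $k/\eta\ge n\max\{1,D/k\}/200$.
\end{proof}

\begin{rem}
Corollary~\ref{cor:one} covers every method that summarizes the two normalized point sets separately and then compares the summaries. For example, splitting into $s$ subsamples as in \cite{WKW} keeps about $n^2/s$ Gram entries. If $d\gtrsim n$ and each entry is sent with a bounded number of bits, partial recovery requires $s\lesssim k/\log n$.
\end{rem}

\section{Interactive Matching}\label{sec:inter}

\subsection{Matching Algorithm with Feedback}

In the pilot sketch, Alice sends $m$ signs for every point, although Bob uses only $\ell$ of them once he has a seed. With feedback, the parties can agree on the seed first. Algorithm~\ref{alg:two} does this. It follows the strategy of R\'acz and Schiffer \cite{RS}, who find a small clique in a subsample and then extend it.

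\begin{algorithm}[htb]
\caption{Two-Message Matching.}\label{alg:two}
\begin{algorithmic}[1]
\Require Alice holds $x$; Bob holds $y$; the pilot sketch, with $m\le d/2$.
\For{each cyclic ordering $(N_1,N_2,N_3)$ of the three parts, in parallel,}
\State Alice sends $w_i$ for $i\in V$.
\State Bob selects a seed $S$ as in Algorithm~\ref{alg:one}.
\State Bob sends $S$ and the numbers $\sqrt d\,y_i^\top y_j/s(M(S))$ for $i\in N_3$, $j\in S$, clipped to $[-n,n]$ and rounded to within $1/(2\ell)$.
\State Alice evaluates $F_{M(S)}(i)$ from these numbers, and places $i\in N_3$ in $\Ghat$ if the result exceeds $3$.
\EndFor
\State \Return $\Ghat$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency and Optimality Results of Interactive Matching}

\begin{theorem}\label{theo:two}
Suppose Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold. Then one of Algorithms~\ref{alg:one} and~\ref{alg:two} achieves exact recovery with cost at most
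\[
C\Big(n+\min\Big\{\frac{n^2}{k^2},\frac{nd}{k}\Big\}\Big)\log^2n .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof of Corollary~\ref{cor:one} does not extend to several messages, because a later message can depend on what its sender has learned about $G$. We instead combine Theorem~\ref{theo:entropy} with a one-sided rectangle bound, in the manner of Razborov's argument for set disjointness \cite{Razborov}.

\begin{theorem}\label{theo:tv}
Let $n$ be sufficiently large, $1\le k\le n$ and $d\ge40\log n$. Let $(\bbP^G)$ be any Gram coupling, and let $\bbQ=\mu\otimes\mu$. For a protocol of cost $L$, let $\Pi$ consist of the transcript and the shared randomness. Then
\[
\E_G\TV\big(\bbP^G_\Pi,\bbQ_\Pi\big)\le\frac2n+\sqrt{\eta(L+2)} .
\]
In particular, any index $\hat\imath$ determined by $\Pi$ satisfies
\begin{equation}\label{eq:name}
\E_G\,\bbP^G(\hat\imath\in G)\le\frac{k+2}{n}+\sqrt{\eta(L+2)} .
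\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:inter}
Suppose Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold. Every protocol that achieves partial recovery, with any number of messages, has cost at least $c(n+nD/k^2)$. In particular, if $d\ge\gamma n$ for a fixed $\gamma>0$, the optimal cost lies between $c(n+n^2/k^2)$ and $C(n+n^2/k^2)\log^2n$.
\end{corollary}

\begin{proof}
Let $L$ be the cost. Let the party who outputs $\Ghat$ announce a uniform element $\hat\imath$ of it. Then $\bbP(\hat\imath\in G)\ge1/4$. Since $\eta\le200k^2/(nD)$, inequality \eqref{eq:name} gives
\[
L+\log_2n+3\ge cnD/k^2 .
\]
It remains to show that $L\ge cn$, which also absorbs the logarithm. We prove this even when the parties hold the unnormalized points.

Consider an auxiliary problem with $n'=n-k+1$ pairs, with $R=I_d$, and with one inlier at a uniform position $j$. Using shared randomness, the parties add $k-1$ inlier pairs with $R=I_d$, permute all $n$ pairs uniformly, and apply a Haar matrix to Bob's points. The result satisfies Assumption~\ref{aspt:model}. They run the protocol on it and announce $\Ghat$, which takes $k\lceil\log_2n\rceil=o(n)$ further bits. Given the new data and $G$, the original inlier is uniform in $G$. It therefore belongs to $\Ghat$ with probability at least $1/4$.

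Now repeat the proof of Theorem~\ref{theo:tv} for the auxiliary problem. Replace $\mu$ by the product Gaussian law, and replace $A_G(x),A_G(y)$ by $X_j,Y_j$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. This fact takes the place of Theorem~\ref{theo:entropy}, with $\eta=1/n'$ and no exceptional set. If the two inputs are independent, the announced set contains the pair $j$ with probability at most $k/n'$. We obtain $1/4\le k/n'+\sqrt{(L+o(n))/n'}$, so $L\ge cn$.
\end{proof}

\begin{rem}\label{rem:gap}
Theorem~\ref{theo:two} and Corollary~\ref{cor:inter} also match up to logarithms when $k\gtrsim\min\{d,\sqrt n\}$, where the cost is nearly linear. When $d\ll n$ and $k\ll\min\{d,\sqrt n\}$, they can differ by a factor of up to $k$, apart from logarithms. We do not determine the interactive cost in that range.
\end{rem}

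\section{Matching with Norms}\label{sec:norms}

Suppose now that Alice holds $X$ and Bob holds $Y$. If $\rho=1$, the inliers are almost surely the indices with $\|X_i\|=\|Y_i\|$, and it is enough to compare the norms. If $\rho<1$, the two norms of an inlier share only a bounded amount of information, while identifying it requires order $\log n$. One might therefore expect the norms to be irrelevant.

This is correct for one message, but an interactive protocol needs only a few inliers to get started. It can look for them among the pairs whose two norms are both unusually large. The squared norms of an inlier have correlation $\rho^2$. A threshold that keeps a fraction of about $1/k$ of the inliers thus keeps a fraction of only about $k^{-1-\rho^2}$ of the outliers. The surviving points make a smaller pilot set, and the next theorem shows that this gain is optimal.

\begin{theorem}\label{theo:norms}
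Suppose Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold with $\rho<1$, and let the parties hold $X$ and $Y$.
\begin{enumerate}
\item[i)] Every one-way protocol that achieves partial recovery has cost at least $cn(1+D/k)\log n$.
\item[ii)] If $d\ge\gamma n$ for a fixed $\gamma>0$, every protocol that achieves partial recovery has cost at least $c\big(n+n^2/k^{2+2\rho^2}\big)$.
\item[iii)] If $d\ge\gamma n$ for a fixed $\gamma>0$, exact recovery is possible with at most three messages and cost at most $C\big(n+n^2/k^{2+2\rho^2}\big)\log^6n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norms}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We studied how many bits two parties need in order to find the overlap of their Gram matrices. Consider the Gaussian model with $d\asymp n$ and $k\le n^{1-\epsilon}$, and a polylogarithmic budget per point. For normalized points, a single message never suffices, and with interaction the required number of inliers is $\sqrt n$ up to logarithms. For noisy points with their norms, it is $n^{1/(2+2\rho^2)}$ up to logarithms.

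Two questions remain open. One is the interactive cost in the range of Remark~\ref{rem:gap}. The other is how much the costs increase when both parties must run in polynomial time.

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

In this appendix, $c$ and $C$ are absolute constants. We use the following facts from \cite{DSz}. For a standard Gaussian $d\times p$ matrix and $t>0$, the largest singular value is at most $\sqrt d+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. If $p\le d$, the smallest one is at least $\sqrt d-\sqrt p-t$ with the same probability. In particular,
\begin{equation}\label{eq:six}
\text{a matrix of $p\le d$ independent uniform unit vectors has norm at most $6$}
\end{equation}
with probability at least $1-Cpe^{-cd}$.

The first lemma is known. It is due to Carlen, Lieb and Loss \cite{CLL} for coordinate projections, and was extended to general subspaces in \cite{BCM,BCLM}. We include a version of their heat-flow proof for completeness.

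\begin{lem}\label{lem:sphere}
Let $d\ge2$, and let $P$ be a random orthogonal projection of $\reals^d$ taking finitely many values. For every probability measure $\lambda$ on $S^{d-1}$, the image measures under $P$ satisfy
\[
\E\KL(P\lambda\,\|\,P\sigma)\le2\,\|\E P\|\,\KL(\lambda\,\|\,\sigma).
\]
\end{lem}

\begin{proof}
We may assume that $\KL(\lambda\|\sigma)<\infty$. Let $f=d\lambda/d\sigma$, and let $f_P(z)=\E_Of(Oz)$, where $O$ is uniform among the orthogonal matrices that fix the range of $P$ pointwise. Then $f_P=\E_\sigma[f\mid Pz]$, so $\KL(P\lambda\|P\sigma)=\int f_P\log f_P\,d\sigma$. Let $\mathcal J(f)=\int\|\nabla f\|^2/f\,d\sigma$. The heat semigroup on the sphere commutes with $f\mapsto f_P$, and
\[
\int f\log f\,d\sigma=\int_0^\infty\mathcal J(e^{t\Delta}f)\,dt .
\]
It is therefore enough to prove $\E\mathcal J(f_P)\le2\|\E P\|\mathcal J(f)$ for smooth positive $f$.

Let $\Omega_f(z)=z\nabla f(z)^\top-\nabla f(z)z^\top$, so that $\|\Omega_f\|_F^2=2\|\nabla f\|^2$. Let $\Phi(\Omega)=\Omega-(I_d-P)\Omega(I_d-P)$. The invariance of $f_P$ gives $\Phi(\Omega_{f_P})=\Omega_{f_P}$, and $\Phi$ commutes with conjugation by $O$. Hence
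\[
\Omega_{f_P}(z)=\E_O\big[O^\top\Phi(\Omega_f(Oz))\,O\big].
\]
By the Cauchy--Schwarz inequality, $2\mathcal J(f_P)\le\int\|\Phi(\Omega_f)\|_F^2/f\,d\sigma$. For skew-symmetric $\Omega$,
\[
\|\Phi(\Omega)\|_F^2\le\|P\Omega\|_F^2+\|\Omega P\|_F^2=2\tr(P\Omega\Omega^\top).
\]
Averaging over $P$ gives $2\E\mathcal J(f_P)\le2\|\E P\|\int\|\Omega_f\|_F^2/f\,d\sigma=4\|\E P\|\mathcal J(f)$.
\end{proof}

In the remaining lemmas, Assumptions~\ref{aspt:model} and~\ref{aspt:range} hold and we condition on $G$ and $R$. The pairs $(X_i,Y_i)$ are then independent. For $M\ne0$, let
\[
h(M)=\rho\sqrt{2/\pi}\;\frac{\tr(U^\top R^\top M)}{s(M)} .
\]
We call the index $i$ \emph{regular} for $M$ if
\[
\frac12\le\frac{\|Y_i\|}{\sqrt d}\le2\qquad\text{and}\qquad\Big|\frac{Y_i^\top Mw_i}{s(M)}-h(M)\mathbf 1_{\{i\in G\}}\Big|\le1 .
\]

\begin{lem}\label{lem:score}
If $C_1$ in \eqref{eq:score} is a large enough absolute constant, then for fixed $U$ and $M$, each index is regular with probability at least $1-n^{-10}$.
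\end{lem}

\begin{proof}
The condition on $\|Y_i\|$ fails with probability at most $2e^{-cd}$. Let $i\in G$; the case $i\in B$ is the same with $\rho$ replaced by $0$. Put $g=U^\top X_i$, $w=\sign(g)$ and $\Gamma=U^\top R^\top M$. Then $Y_i=\rho RUg+\zeta$, where $\zeta$ is a centered Gaussian vector, independent of $g$, with covariance at most $I_d$. Write $|g_a|=\sqrt{2/\pi}+\xi_a$. The $\xi_a$ are independent, centered and sub-Gaussian, and they are independent of $w$. We have
\[
Y_i^\top Mw=\rho\sqrt{2/\pi}\;w^\top\Gamma w+\rho\sum_a\xi_aw_a(\Gamma w)_a+\zeta^\top Mw .
\]
By the Hanson--Wright inequality and its consequence for norms \cite[Theorems 6.2.1 and 6.3.2]{Vershynin}, with probability at least $1-n^{-11}$,
\[
|w^\top\Gamma w-\tr\Gamma|\le C\big(\|M\|_F\sqrt{\log n}+\|M\|\log n\big),\qquad\|Mw\|\le\|M\|_F+C\|M\|\sqrt{\log n}.
\]
Given $w$, the other two terms are centered and sub-Gaussian with parameter at most $C\|Mw\|$. Their sum is at most $C\|Mw\|\sqrt{\log n}$ in absolute value, with probability at least $1-n^{-11}$.
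\end{proof}

\begin{lem}\label{lem:select}
Condition on the points of $N_1$, which determine $U$ and the matrices $M(S)$. Suppose some seed $S^*$ has $h(M(S^*))\ge41$. Let $V\subset N_2$ be determined by the points of $N_2$. With probability at least $1-2n^{-8}$, the following holds whenever $|V\cap G|\ge2\ell$: Bob's selection step finds a seed $S$, and $F_{M(S)}$ is at least $4$ on $G\cap N_3$ and at most $2$ on $B\cap N_3$.
\end{lem}

\begin{proof}
A regular outlier has $F_M\le2$. A regular inlier has $F_M\le2\max\{h(M)+1,0\}$, and it has $F_M\ge(h(M)-1)/2$ if $h(M)\ge1$.

There are at most $n^\ell$ seeds. By Lemma~\ref{lem:score} and independence, the probability that some seed has $\ell$ or more irregular indices in $N_2$ is at most $n^\ell n^\ell n^{-10\ell}\le n^{-8}$. Suppose this does not occur. Then $V$ contains at least $\ell$ inliers that are regular for $M(S^*)$, and their scores are at least $20$. So some seed $S$ is selected. At least one of the indices of $V$ with $F_{M(S)}\ge20$ is regular, which forces $h(M(S))\ge9$.

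The selected seed is independent of the points of $N_3$. Hence all indices of $N_3$ are regular for $M(S)$ with probability at least $1-n^{-9}$, and the claimed bounds follow.
\end{proof}

\begin{lem}\label{lem:good}
Let $K$ be large enough in terms of $\rho$. Each of the following holds with probability at least $1-n^{-3}$.
\begin{enumerate}
\item[i)] In the coordinate sketch, if $|N_1\cap G|\ge\ell$, then some seed has $h(M(S))\ge41$.
\item[ii)] In the pilot sketch, let $J\subset N_1$ be any set determined by the norms of the points. If $|J|\le d/2$ and $|J\cap G|\ge\ell$, then some seed has $h(M(S))\ge41$.
\end{enumerate}
\end{lem}

\begin{proof}
Each event used below fails with probability at most $n^{-5}$ when $K$ and $C_\rho$ are large, and there are $O(n)$ such events.

i) Let $S$ consist of the first $\ell$ inliers of $N_1$, and let $M=M(S)=y_Sw_S^\top$. Note that $K\log n\le\min\{\ell,b\}$ and $\ell\le d$. Apply Lemma~\ref{lem:score} to the matrix $RU$. For $j\in S$ it gives $\|Y_j\|\le2\sqrt d$ and
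\[
Y_j^\top RUw_j\ge\rho\sqrt{2/\pi}\,b-C_1\big(\sqrt{b\log n}+\log n\big)\ge\rho b/2 .
\]
Hence $\tr(U^\top R^\top M)=\sum_{j\in S}y_j^\top RUw_j\ge\rho\ell b/(4\sqrt d)$. By \eqref{eq:six}, $\|y_S\|\le6$. The matrix $w_S$ has independent uniform signs as entries, so $\|w_S\|\le C(\sqrt\ell+\sqrt b)$ by \cite[Theorem 4.4.5]{Vershynin}. Thus $\|M\|_F\le6\sqrt{\ell b}$ and $s(M)\le C\sqrt{\ell b\log n}$. It follows that
\[
h(M)\ge c\rho^2\sqrt{\frac{\ell b}{d\log n}}\ge c\rho^2\sqrt K\ge41 .
\]

ii) Let $\alpha_j=x_j^\top R^\top y_j$. An inlier has $\alpha_j\ge\rho/2$ except with probability $Ce^{-c\rho^2d}$. Condition on all the norms and all the $\alpha_j$, which fixes $J$. The pairs remain independent, $x_j$ and $y_j$ are each uniform, and
\[
R^\top y_j=\alpha_jx_j+\sqrt{1-\alpha_j^2}\;v_j,
\]
where, given $x$, the vector $v_j$ is uniform among the unit vectors orthogonal to $x_j$.

For $j\in J$, the number $u_j^\top x_j$ is the distance from $x_j$ to an independent subspace of dimension at most $d/2$. It is at least $1/2$ except with probability $Ce^{-cd}$. Also $|u_j^\top v_j|\le\rho/8$ except with probability $Ce^{-c\rho^2d}$. Hence $u_j^\top R^\top y_j\ge\rho/8$ for all $j\in J\cap G$.

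Let $S$ consist of the first $\ell$ inliers of $J$, and let $M=M(S)$. Then $\tr(U^\top R^\top M)\ge\rho\ell/8$ and $\|M\|_F=\sqrt\ell$, and $\|M\|\le6$ by \eqref{eq:six}. Therefore $h(M)\ge c\rho^2\sqrt{\ell/\log n}\ge c\rho^2\sqrt K\ge41$.
\end{proof}

\section{Proof of Theorems~\ref{theo:one} and~\ref{theo:two}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{theo:one}]
By the Chernoff bound for the hypergeometric law, the following hold with probability at least $1-n^{-3}$. Each of the three parts contains at least $k/6$ inliers, which is at least $2\ell$ in the coordinate sketch. In the pilot sketch, each of the sets $J$ and $V$ contains at least $2\ell$ inliers, since the expected number is at least $4\ell$.

Lemmas~\ref{lem:select} and~\ref{lem:good} now show that each of the three runs classifies its part $N_3$ correctly, with total failure probability $O(n^{-3})$. The cost is $3nb$. If $d\le n$, then $b\le C(1+d/k)\log n$. If $d>n$, then $m\le n/4\le d/2$ as required, and $b=m\le C(n/k)\log n$.
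\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:two}]
Algorithm~\ref{alg:one} costs at most $C(n+nd/k)\log n$. It remains to attain $C(n+n^2/k^2)\log^2n$. If $m>d/2$, then $d\le C(n/k)\log n$, and Algorithm~\ref{alg:one} already does so.

If $m\le d/2$, we use Algorithm~\ref{alg:two}. For the pilot sketch,
\[
F_{M(S)}(i)=\sum_{j\in S}(w_i)_j\,\frac{\sqrt d\,y_i^\top y_j}{s(M(S))} .
\]
We have $s(M(S))\ge1$, and $\sqrt d\,y_i^\top y_j$ is sub-Gaussian with an absolute parameter for $i\ne j$. So no number is clipped, except with probability $n^{-3}$. Alice then obtains each score to within $1/2$, and the gap between $2$ and $4$ in Lemma~\ref{lem:select} gives exact recovery as before. The first message has $3m^2$ bits, and the second has $O(n\ell\log n)$ bits.
\end{proof}

\section{Proof of Theorems~\ref{theo:entropy} and~\ref{theo:tv}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{theo:entropy}]
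We first bound $\mu(\mathcal T)$. If $\theta=1$, every $x$ belongs to $\mathcal T$. Otherwise $k<d/100$. Realize $x$ by normalizing the columns of a standard Gaussian matrix $X$, which does not change any span. Let $q(X)$ be the fraction of $k$-sets $G$ for which the smallest singular value of $X_G$ is below $\sqrt d/2$. For every other $G$ we have $P_G\preceq(4/d)X_GX_G^\top$. Therefore
\[
\|\E_GP_G\|\le\frac{4k}{nd}\|X\|^2+q(X).
\]
With probability at least $1-e^{-n/2}$, we have $\|X\|^2\le9\max\{n,d\}$. Moreover, $\E q(X)\le e^{-0.08d}\le n^{-3}$, so $q(X)\le1/n$ with probability at least $1-n^{-2}$. On these two events, $\|\E_GP_G\|\le37k/D\le\theta$. Hence $\mu(\mathcal T)\ge1-1/n$.

Now let $\nu(\mathcal T)=1$ and $\KL(\nu\|\mu)<\infty$. Let $\lambda_i$ be the conditional law of $x_i$ given $x_{<i}=(x_1,\dots,x_{i-1})$ under $\nu$. The chain rule gives
\begin{equation}\label{eq:chain}
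\KL(\nu\|\mu)=\sum_{i=1}^n\E_\nu\KL(\lambda_i\|\sigma).
\end{equation}
Fix $G$, and let $G_i=G\cap[i-1]$. The matrix $A_G$ is built by appending, for each $i\in G$ in increasing order, the row $a_i=x_{G_i}^\top x_i$ to $A_{G_i}$.

Under $\mu$, the law of $a_i$ given $x_{<i}$ is the image of $\sigma$ under $z\mapsto x_{G_i}^\top z$. By rotation invariance, this image depends on $x_{<i}$ only through $A_{G_i}$. Under $\nu$, the law of $a_i$ given $A_{G_i}$ is a mixture over $x_{<i}$ of the images of $\lambda_i$ under the same map. That map is a function of $P_{G_i}z$. The chain rule, convexity of relative entropy and data processing thus give
\[
\KL(\nu_G\|\mu_G)\le\sum_{i\in G}\E_\nu\KL(P_{G_i}\lambda_i\,\|\,P_{G_i}\sigma).
\]
We average over $G$. For each $i$ and $x_{<i}$, we apply Lemma~\ref{lem:sphere} to the random projection $P_{G_i}$, conditioned on $i\in G$. This yields
\begin{equation}\label{eq:avg}
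\E_G\KL(\nu_G\|\mu_G)\le\frac{2k}{n}\sum_{i=1}^n\E_\nu\Big[\big\|\E_G[P_{G_i}\mid i\in G]\big\|\;\KL(\lambda_i\|\sigma)\Big].
\end{equation}

Given $i\in G$, the set $G\setminus\{i\}$ is a uniform $(k-1)$-subset of $[n]\setminus\{i\}$. Such a set can be obtained from a uniform $k$-subset of $[n]$ by deleting $i$ if it is present, and deleting a uniform element otherwise. Projections increase with the spanning set, so $\E_G[P_{G_i}\mid i\in G]\preceq\E_GP_G$. The norm in \eqref{eq:avg} is therefore at most $\theta$, $\nu$-almost surely. Together with \eqref{eq:chain}, this proves the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:tv}]
It is enough to prove the bound for each value of the shared randomness. Let each party first announce whether its input lies in $\mathcal T$. This adds two bits and can only increase the total variation distance.

The inputs that produce a transcript $\pi$ form a product set $\mathcal A\times\mathcal B$, and $\bbQ(\pi)=\mu(\mathcal A)\mu(\mathcal B)$. Call $\pi$ good if $\bbQ(\pi)>0$ and both announcements are positive, in which case $\mathcal A,\mathcal B\subset\mathcal T$. The other transcripts have total $\bbQ$-probability at most $2/n$.

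For a good $\pi$, let $f_G=\mu(\mathcal A\mid A_G)/\mu(\mathcal A)$ and $g_G=\mu(\mathcal B\mid A_G)/\mu(\mathcal B)$. By the definition of a Gram coupling,
\[
\bbP^G(\pi)=\bbQ(\pi)\,\E\big[f_G(A)\,g_G(A')\big],
\]
where $A$ and $A'$ both have law $\mu_G$. For $a,a'\ge0$ we have $1-aa'\le(1-a)_++(1-a')_+$. Hence, whatever the coupling of $A$ and $A'$,
\[
\big(\bbQ(\pi)-\bbP^G(\pi)\big)_+\le\bbQ(\pi)\Big(\E(1-f_G(A))_++\E(1-g_G(A'))_+\Big).
\]
The function $f_G$ is the density of $\nu_G$ with respect to $\mu_G$, where $\nu=\mu(\cdot\mid\mathcal A)$. So $\E(1-f_G(A))_+=\TV(\nu_G,\mu_G)$. Pinsker's inequality, Jensen's inequality and Theorem~\ref{theo:entropy} give
\[
\E_G\TV(\nu_G,\mu_G)\le\sqrt{\frac\eta2\log\frac1{\mu(\mathcal A)}} .
\]
The same bound holds for $\mathcal B$. Since $\sqrt{a/2}+\sqrt{a'/2}\le\sqrt{a+a'}$, we obtain
\[
\E_G\big(\bbQ(\pi)-\bbP^G(\pi)\big)_+\le\bbQ(\pi)\sqrt{\eta\log\frac1{\bbQ(\pi)}} .
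\]
There are at most $2^{L+2}$ transcripts. By Jensen's inequality, the sum over the good ones is at most $\sqrt{\eta(L+2)}$. The other transcripts contribute at most $2/n$, which proves the first claim. Inequality \eqref{eq:name} follows because $\E_G\bbQ(\hat\imath\in G)\le k/n$.
\end{proof}

\section{Proof of Theorem~\ref{theo:norms}}\label{app:norms}

Let $\tau=\rho^2\in(0,1)$, and standardize the squared norms as
\[
\xi_i=\frac{\|X_i\|^2-d}{\sqrt{2d}},\qquad\zeta_i=\frac{\|Y_i\|^2-d}{\sqrt{2d}} .
\]
Let $p_1$ and $p_0$ be the densities of $(\xi_i,\zeta_i)$ for an inlier and an outlier. Let $\phi_\tau$ be the standard bivariate normal density with correlation $\tau$; we use the same symbol for its law. We need three standard facts.
\begin{enumerate}
\item[(a)] Kibble's expansion \cite{Kibble} states that $p_1/p_0=\sum_{j\ge0}\tau^j\psi_j\otimes\psi_j$, where the $\psi_j$ are the orthonormal Laguerre polynomials of the marginal law. By Jensen's inequality, an inlier therefore satisfies
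\[
I(\xi_i;\zeta_i)\le\log\int\frac{p_1^2}{p_0}=\log\frac1{1-\tau^2} .
\]
\item[(b)] A normalized sum of $d$ independent copies of a centered random vector with a density and a finite third moment is within $C/\sqrt d$ of its Gaussian limit in total variation \cite[Theorem 2.6]{BC}. Hence $\|p_1-\phi_\tau\|_{L^1}\le C/\sqrt d$.
\item[(c)] By Stirling's formula, the density of $\xi_i$ at $t$ is the standard normal density times $\exp(O((1+|t|^3)/\sqrt d))$ for $|t|\le d^{1/6}$. If $d\ge\gamma n$, then $p_0\ge\phi_0/2$ on $[-\log n,\log n]^2$ for large $n$.
\end{enumerate}

\begin{proof}[Proof of i)]
Follow the proof of Corollary~\ref{cor:one}, where $\Pi$ is now a function of $(x,\xi)$. Each of $(\xi,\Pi)$ and $Y$ is independent of $G$, so
\[
I(G;\Pi,Y)\le I(\xi,\Pi;Y\mid G)=I(\xi;Y\mid G)+I(\Pi;\zeta\mid\xi,G)+I(\Pi;y\mid\xi,\zeta,G).
\]
By Section~\ref{sec:model}, each of $x$ and $y$ is independent of $(G,\xi,\zeta)$. The first term thus equals $I(\xi;\zeta\mid G)$, which is at most $Ck$ by (a). The second term vanishes. The Gram coupling property holds given the norms, so the third term is at most $I(\Pi;A_G(x)\mid\xi,G)$. Since $\xi$ is independent of $(x,G)$, the bound in \eqref{eq:info} applies for each value of $\xi$. Altogether,
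\[
I(G;\Pi,Y)\le Ck+\eta(L+1)+1 .
\]
The lower bound \eqref{eq:fano} holds with $Y$ in place of $y$, and it absorbs the term $Ck$.
\end{proof}

\begin{proof}[Proof of ii)]
The bound $L\ge cn$ was proved for unnormalized points in Corollary~\ref{cor:inter}. We may therefore assume $k\le n^{1/(2+2\tau)}$, so that $k=o(\sqrt n)$. The idea is to reveal a superset of $G$ within which the norms carry no information about $G$.

Let $\Lambda=\Lambda_0k^\tau$ for a large constant $\Lambda_0$. Let $q=\min\{p_1,\Lambda p_0\}$ and $\beta=\int q$. Under $\phi_\tau$, write $\xi+\zeta=\sqrt{2(1+\tau)}\,u$ and $\xi-\zeta=\sqrt{2(1-\tau)}\,v$, with $u,v$ independent standard normal variables. Then
\[
\log\frac{\phi_\tau}{\phi_0}=-\frac12\log(1-\tau^2)+\frac\tau2(u^2-v^2),\qquad\text{so}\qquad\phi_\tau\Big\{\frac{\phi_\tau}{\phi_0}>\frac\Lambda2\Big\}\le C\Lambda^{-1/\tau}.
\]
On the part of $[-\log n,\log n]^2$ where $\phi_\tau/\phi_0\le\Lambda/2$, fact (c) gives $q\ge\min\{p_1,\phi_\tau\}$. With (b), we conclude that
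\[
1-\beta\le\frac{C\Lambda_0^{-1/\tau}}{k}+\frac C{\sqrt n}\le\frac1{100k}
\]
when $\Lambda_0$ and $n$ are large.

Given the data, mark the indices independently. An inlier is marked with probability $q/p_1$ and an outlier with probability $q/(\Lambda p_0)$, both evaluated at $(\xi_i,\zeta_i)$. Let $G^+$ be the marked set and $n'=|G^+|$. We have $\bbP(G\subset G^+)=\beta^k\ge0.99$. Each outlier is marked with probability $\beta/\Lambda$, so $n'\ge n/(2\Lambda)\ge cn^{3/4}$ with probability $1-o(1)$.

On the event $G\subset G^+$, the joint density of $(G,G^+,\xi,\zeta)$ is
\[
\binom nk^{-1}\Lambda^{-(n'-k)}\prod_{i\in G^+}q(\xi_i,\zeta_i)\prod_{i\notin G^+}\Big(p_0-\frac q\Lambda\Big)(\xi_i,\zeta_i),
\]
which does not depend on $G$. Condition on this event and on $(G^+,\xi,\zeta)$, with $n'\ge n/(2\Lambda)$. Then $G$ is a uniform $k$-subset of $G^+$, and the directions of the marked points form a Gram coupling on $n'$ points. The directions of the unmarked points are independent of these and of $G$, so we may regard them as shared randomness.

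Theorem~\ref{theo:tv} now applies with $n'$ in place of $n$. Since $d\ge\gamma n'$, its parameter satisfies $\eta\le Ck^2/(n')^2\le Ck^2\Lambda^2/n^2$. Let the party who outputs $\Ghat$ announce a uniform element of it, as in Corollary~\ref{cor:inter}. Applying \eqref{eq:name} and removing the conditioning, we obtain
\[
\frac14\le\frac1{100}+o(1)+\frac{Ck\Lambda}{n}\sqrt{L+\log_2n+3} .
\]
Together with $L\ge cn$, this gives $L\ge cn^2/k^{2+2\tau}$.
\end{proof}

\begin{proof}[Proof of iii)]
If $k\ge\sqrt n$, Theorem~\ref{theo:two} suffices. Assume $k<\sqrt n$, and let $\ell=\lceil K\log n\rceil$. Since $40\ell/k\le1/4$, there is $t\ge0$ with
\[
\phi_\tau\{\xi>t,\ \zeta>t\}=40\ell/k .
\]
This level satisfies $t^2\le2\log k$. Call the index $i$ \emph{long} if $\xi_i>t$ and $\zeta_i>t$. By (b), an inlier is long with probability between $24\ell/k$ and $56\ell/k$. Except with probability $O(n^{-3})$, each of the three parts contains at least $k/6$ inliers and hence at least $2\ell$ long inliers.

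Integrating $\phi_\tau$ over the square $[t,t+1/(1+t)]^2$ gives $40\ell/k\ge c(1+t)^{-2}e^{-t^2/(1+\tau)}$. By (b) and the Gaussian tail bound, an outlier is long with probability at most
\[
C\Big(\frac{e^{-t^2}}{(1+t)^2}+\frac1d\Big)\le C(1+t)^{2\tau}\Big(\frac\ell k\Big)^{1+\tau}+\frac Cn .
\]
By the Chernoff bound, the number of long indices is at most
\[
m'=C\big(nk^{-1-\tau}+1\big)\log^3n
\]
except with probability $n^{-3}$.

If $m'>d/2$, then $k^{2\tau}\le k^{1+\tau}\le C\log^3n$, and Theorem~\ref{theo:two} already gives the claimed cost. Otherwise, Bob first sends the $n$ bits $\mathbf 1_{\{\zeta_i>t\}}$. The parties then run Algorithm~\ref{alg:two}, taking $J$ and $V$ to be the long indices of $N_1$ and $N_2$. Alice includes the set of long indices in her message, and they stop if there are more than $m'$ of them.

Lemmas~\ref{lem:select} and~\ref{lem:good} allow these choices of $J$ and $V$, so exact recovery follows as in Theorem~\ref{theo:two}. The cost is at most
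\[
2n+3(m')^2+Cn\log^2n\le C\big(n+n^2k^{-2-2\tau}\big)\log^6n .\qedhere
\]
\end{proof}

\end{document}
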